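# The Worst-Case Resolvability Region of Discrete Memoryless and Gaussian Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Verdú showed that the rate of randomness needed to approximate every output distribution of a discrete memoryless channel equals its capacity. We solve the corresponding problem for the multiple-access channel (MAC), posed by Steinberg, for all discrete memoryless MACs with any number of transmitters. The target is the output of arbitrary independent inputs, which may have memory, and the error is the variational distance. For vanishing or sufficiently small error, the region is a finite union of orthants. At their corners, each transmitter uses either no randomness or its full single-user capacity, and a single-letter condition decides which transmitters may use none. For error sufficiently close to one, we determine a second single-letter region. The two can differ, and in particular the strong converse fails for the binary adder channel. We also determine both regions for the Gaussian MAC with a power constraint on every input word.

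## I. Introduction

Many schemes for secure or undetectable communication work by controlling the distribution that an observer sees. The transmitter sends a random word from a codebook, chosen so that the channel output is close to a prescribed target. Channel resolvability asks how large this codebook must be. For one transmitter and a discrete memoryless channel, rates above capacity suffice for all targets that the channel can produce, and rates below capacity do not [2].

With several transmitters that share no randomness, the question changes. The observer does not see who contributed what, so one transmitter might take over some of the work of another, or two might exchange their tasks. Such arrangements could depend on the target and could vary at random from one block to the next. In this paper, we determine which of them save randomness in the worst case.

### A. Literature

The approximation problem goes back to Wyner [1]. Han and Verdú [2] introduced its worst-case form. Steinberg [3] defined the resolvability region of a MAC for independent input processes and gave inner and outer bounds. Oohama [6] studied a related problem in order to obtain converses for identification. We are not aware of a characterization of the worst-case region for general discrete memoryless MACs, even with two transmitters.

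Most later work fixes an i.i.d. target. Yassaee and Aref [5] used this setting for strong secrecy. Frey, Bjelaković and Stańczak [4] characterized its rate region and applied it to semantic security. They note that their problem differs from that of [3], where arbitrary input distributions are allowed, and their paper is our starting point. Explicit codes [7], cooperating transmitters [8] and the single-user strong converse [9] have also been studied for i.i.d. targets.

Several of our tools are borrowed. Lemma 4 is a standard soft-covering bound in the style of [2], [6], [10]. Lemma 5 and its Gaussian counterpart are information-spectrum forms of the strong converse for MAC coding [11], [12], [14]. We use the wringing technique of Dueck [11] and Ahlswede [12], together with changes of measure as in [13]. Appending a random check value to a message is a device from identification coding [15], and Lemma 6 is related to the fact that random functions are two-source extractors [16]. Our notion of a core is modeled on cores of graphs [17]. For one transmitter, our notion of emulation is input-degradedness [18].

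## II. Overview and Main Contributions

Our contributions are the following.

1. We characterize the worst-case resolvability region of every discrete memoryless MAC, both for small error and for error close to one. Section IV contains the direct part and Section V the converse.
2. We do the same for the Gaussian MAC in Section VI.

Let $W(z|x_1,\dots,x_K)$ be a memoryless channel with finite alphabets. We exclude the trivial case in which the output does not depend on the inputs. A *target* $q_{Z^n}$ is the output distribution of $W^n$ under independent input words with arbitrary distributions on $\mathcal X_1^n,\dots,\mathcal X_K^n$.

A *codebook* of rate $R_l$ is a sequence of at most $e^{nR_l}$ words in $\mathcal X_l^n$. If the transmitters independently send uniformly chosen entries of codebooks $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$, we denote the output distribution by $p_{Z^n|\mathcal C}$. For $R\in[0,\infty)^K$, let

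$$\Delta_n(R):=\sup_{q_{Z^n}}\ \inf_{\mathcal C\text{ of rates }R}\ \|p_{Z^n|\mathcal C}-q_{Z^n}\|_{\rm TV}.$$

The region $\mathcal S_\varepsilon$ is the closure of $\{R:\limsup_n\Delta_n(R)\le\varepsilon\}$. The *worst-case resolvability region* is $\mathcal S_0$.

Let $V$ be a channel with $d$ transmitters and the same output alphabet. We say that $W$ *emulates* $V$ with *assignment* $\sigma:[d]\to[K]$ if there are stochastic matrices $T_l$ such that

$$V(z|a)=\sum_x W(z|x)\prod_{l=1}^K T_l\big(x_l\,\big|\,a_{\sigma^{-1}(l)}\big)\qquad\text{for all }a,z.\tag{1}$$

Thus transmitter $l$ sees only the letters assigned to it and randomizes privately. If nothing is assigned to it, $T_l$ is a fixed distribution.

A set $\mathcal K\subseteq[K]$ is *sufficient* if $W$ has an emulation of itself in which every transmitter outside $\mathcal K$ is assigned nothing and sends a fixed letter. The *single-user capacity* of transmitter $l$ is

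$$C_l(W):=\max_{x_{-l}}\ \max_{p_{X_l}}\ I(X_l;Z\,|\,X_{-l}=x_{-l}).$$

**Theorem 1.** *For $0\le\varepsilon<1/(2K^K)$,*

$$\mathcal S_\varepsilon=\mathcal S':=\bigcup_{\mathcal K\text{ sufficient}}\{R:\ R_l\ge C_l(W)\text{ for all }l\in\mathcal K\}.$$

So a transmitter that is not replaced entirely needs its full single-user capacity, however much randomness the others have.

Call two channels *equivalent* if each emulates the other. A *core* of $W$ is an equivalent channel with the fewest transmitters and, subject to this, the fewest input letters in total. We fix a core $V$, with $d\le K$ transmitters, input alphabets $\mathcal A_k$ and capacity region $\mathrm{Cap}(V)$. By Lemma 3 below, $V$ arises from $W$ by fixing some inputs and deleting letters of the others.

Let $\Sigma$ be the set of assignments with which $W$ emulates $V$. Let $\Pi$ be the set of assignments with which $V$ emulates itself. We will see that $\Pi$ is the group of permutations of the transmitters that preserve $V$ up to a relabeling of input letters.

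**Theorem 2.** *For $1-1/|\Pi|\le\varepsilon<1$,*

$$\mathcal S_\varepsilon=\mathcal S'':=\{R:\ \forall r\in\mathrm{Cap}(V)\ \ \exists\sigma\in\Sigma\ \ \forall k:\ r_k\le R_{\sigma(k)}\}.\tag{2}$$

*Moreover, $\Delta_n(R)\to1$ for every $R\notin\mathcal S''$.*

Exchanging the first two quantifiers in (2) gives $\mathcal S'$. The strong converse, meaning $\mathcal S_\varepsilon=\mathcal S_0$ for all $\varepsilon<1$, holds exactly when $\mathcal S'=\mathcal S''$. This is the case whenever $\Pi$ is trivial. When the regions differ, we do not determine $\mathcal S_\varepsilon$ between the two ranges of $\varepsilon$.

For $K=2$, call transmitter 1 *dominant* if there is a letter $y_0$ such that every $W(\cdot|x,y)$ is a mixture of the distributions $W(\cdot|x',y_0)$, $x'\in\mathcal X_1$. Dominance of transmitter 2 is defined in the same way.

**Corollary 1.** *Let $K=2$, and let $C_{\rm sum}$ be the sum capacity. Then $\mathcal S_0$ is the union of $\{R_1\ge C_1,\ R_2\ge C_2\}$ and the sets $\{R_l\ge C_l\}$ for dominant $l$. The strong converse fails if and only if $|\Pi|=2$ and $C_{\rm sum}<C_1+C_2$. In that case, for $1/2\le\varepsilon<1$,*

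$$\mathcal S_\varepsilon=\{\max(R_1,R_2)\ge C_1,\ \min(R_1,R_2)\ge C_{\rm sum}/2\}.$$

*Proof.* The set $\{l\}$ is sufficient exactly when $l$ is dominant. If $|\Pi|=2$, then $\Sigma$ consists of both bijections and $\mathrm{Cap}(V)$ is symmetric and convex. On this region, $\max(r_1,r_2)$ has maximum $C_1$ and $\min(r_1,r_2)$ has maximum $C_{\rm sum}/2$. ∎

**Example 1.** Rates in this example are in bits.

- For $Z=X_1\oplus X_2$, the region $\mathcal S_0=\{\max(R_1,R_2)\ge1\}$ is not convex.
- For the binary adder $Z=X_1+X_2$, the pair $(3/4,3/4)$ lies in the region of [4] for every target produced by i.i.d. inputs. For the worst target, its error tends to one. Error $1/2$ is achievable at $(1,3/4)$, while any error below $1/8$ requires $(1,1)$.
- Let $Z=(X_1'\oplus X_2',X_1'',X_2'')$, where $X_l'$ has $m$ bits and $X_l''$ has one. Each transmitter needs rate $m+1$, although the output has only $m+2$ bits.

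Now let $Z=X_1+\dots+X_K+N$ with standard normal noise. Both the target inputs and the codewords are required to satisfy $\|x_l\|^2\le nP_l$, where $P_l>0$. Write $\mathsf C(P):=\frac12\log(1+P)$.

**Theorem 3.** *For the Gaussian MAC, let $\Sigma=\Pi$ be the group of permutations that preserve the powers, and let $\theta:=2^{-K-1}/K!$. For $0\le\varepsilon<\theta^K$,*

$$\mathcal S_\varepsilon=\{R:\ R_l\ge\mathsf C(P_l)\text{ for all }l\}.$$

*For $1-1/|\Pi|\le\varepsilon<1$, the region $\mathcal S_\varepsilon$ is given by (2) with the Gaussian capacity region in place of $\mathrm{Cap}(V)$.*

The main work is in the converse, which has three steps. First, a message that carries a random check value cannot be produced jointly: some single transmitter must know it, up to a short list. Second, the resulting assignment of messages to transmitters must come from an exact emulation (1). Third, at small error the transmitters cannot switch roles at random, because they act independently.

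## III. Notation, Definitions and Prerequisites

Logarithms are natural, and $\|p-q\|_{\rm TV}=\sum_z[p(z)-q(z)]^+$. We write $[K]=\{1,\dots,K\}$ and $r(B)=\sum_{k\in B}r_k$. The subscripts $-l$, $<k$ and $B$ select transmitters, and $t$ is a time index.

The region $\mathrm{Cap}(V)$ consists of all $r\ge0$ for which there is a random product input distribution $\omega$ with

$$r(B)\le\mathbb E\,I_\omega(A_B;Z|A_{B^c})\qquad\text{for all }B\subseteq[d].\tag{3}$$

By Carathéodory's theorem, finitely many values of $\omega$ suffice. We use the following coding theorems [19]. For $r\in\mathrm{Cap}(V)$ and $0<\delta<1$, there are codes of rates $(1-\delta)r$ with vanishing average error. For one transmitter, the maximal error can be made to vanish. The Gaussian capacity region is given by $r(B)\le\mathsf C(P(B))$ for all $B$, and i.i.d. Gaussian codebooks achieve its interior.

### A. Passing to Single Letters

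We use three elementary facts.

**(F1)** If $\nu$ and $q$ are probability measures with $\nu\le cq$, then the divergence between corresponding marginal or conditional laws, averaged under $\nu$, is at most $\log c$. In particular, variables that are independent under $q$ have mutual information at most $\log c$ under $\nu$.

**(F2)** Let $S_1,\dots,S_b$ be functions of a random variable $S$, and let $S_t$ determine an input letter $X_t$ of a channel $Q$. Write $D(Z^b\|Q^b|S)$ for the average divergence of the law of $Z^b$ given $S$ from $Q^b(\cdot|X^b)$. Then

$$D(Z^b\|Q^b|S)=\sum_tD(Z_t\|Q|S_t)+\Big(\sum_tH(Z_t|S_t)-H(Z^b|S)\Big),$$

and both terms on the right are nonnegative. Conditioning on a further variable $G$ increases the left side by $I(Z^b;G|S)\le H(G|S)$.

**(F3)** Let $\omega_n$ be random distributions on a fixed finite set. Let $\Psi\ge0$ be lower semicontinuous, with $\mathbb E\Psi(\omega_n)\to0$. Then every subsequence has a further subsequence that converges in law to some $\omega$ with $\Psi(\omega)=0$ almost surely. This follows from compactness and the portmanteau theorem.

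**Lemma 1** (Wringing [11]). *Let $U_1,\dots,U_K$ be random words of length $b$ over fixed finite alphabets, with $\sum_lI(U_l;U_{-l})=o(b)$. There is a function $G$ of these words such that $H(G)=o(b)$ and*

$$\max_t\sum_lI(U_{l,t};U_{-l,t}|G)\to0.$$

*Proof.* Let $\beta:=1+\sum_lI(U_l;U_{-l})$, and start with constant $G$. As long as the displayed sum exceeds $\sqrt{\beta/b}$ for some $t$, add all letters at time $t$ to $G$. By the chain rule, each step lowers $\sum_lI(U_l;U_{-l}|G)$ by at least $\sqrt{\beta/b}$. Hence there are at most $\sqrt{\beta b}=o(b)$ steps. ∎

### B. The Structure of the Core

We abbreviate (1) as the matrix identity $V=TW$. Emulations can be composed, and their assignments compose accordingly.

**Lemma 2.** *If $V=TV$ is an emulation with assignment $\pi$, then $\pi$ is a permutation and each $T_{\pi(k)}$ is a deterministic bijection $\mathcal A_k\to\mathcal A_{\pi(k)}$. Moreover, $C_k(V)>0$ for all $k$.*

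*Proof.* Suppose that $j$ is not in the image of $\pi$. Drawing input $j$ from the fixed distribution $T_j$, as part of the channel, gives an equivalent channel with fewer transmitters. This is impossible, so $\pi$ is a permutation.

Choose $m\ge1$ with $\pi^m=\mathrm{id}$. The closure of the powers of $T^m$ is a compact semigroup, so it contains an idempotent $E$. We have $V=EV$ and $E=\bigotimes_jE_j$, with idempotent stochastic matrices $E_j$.

Each row of $E_j$ is stationary for $E_j$. It is therefore a mixture of the stationary distributions of the recurrent classes. Thus $E_j=E_j'E_j''$, where the stochastic matrix $E_j'$ maps letters to recurrent classes and $E_j''$ maps each class to its stationary distribution. The channel $(\bigotimes_jE_j'')V$ is equivalent to $V$. By minimality, there are as many recurrent classes as letters, so $E$ is the identity.

By compactness, $T$ now has a stochastic inverse. It is therefore a permutation matrix, and its factors are bijections.

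Finally, if $C_k(V)=0$, then $V$ does not depend on input $k$, and that transmitter could be removed. ∎

In particular, $\Pi$ is a group. For $\pi\in\Pi$, we have $C_{\pi(k)}(V)=C_k(V)$ and $|\mathcal A_{\pi(k)}|=|\mathcal A_k|\ge2$.

Fix an emulation $W=\Phi V$, with assignment $\tau:[K]\to[d]$. We call $\tau^{-1}(j)$ *group $j$*. A member $l$ of this group is a *leader* if the other members can be given fixed letters such that, as $x_l$ varies, the output distribution of $\Phi_j$ attains every point mass on $\mathcal A_j$. Let $\Lambda_j$ be the set of leaders of group $j$.

**Lemma 3.** *A map $\sigma$ belongs to $\Sigma$ if and only if there is $\pi\in\Pi$ with $\sigma(k)\in\Lambda_{\pi(k)}$ for all $k$. In that case $\pi=\tau\sigma$, and the emulation can be chosen deterministic. Moreover, $C_l(W)=C_j(V)$ for $l\in\Lambda_j$.*

*Proof.* If $V=TW$ has assignment $\sigma$, then $V=(T\Phi)V$ has assignment $\pi=\tau\sigma$. By Lemma 2, $\sigma(k)$ is the only member of group $\pi(k)$ in the image of $\sigma$, and every row of $T\Phi$ is a point mass. Point masses are extreme points. Hence $T\Phi$ does not change if each distribution $T_l(\cdot|a_{\sigma^{-1}(l)})$ is replaced by a letter in its support. This shows that $\sigma(k)$ is a leader. Since $\Sigma$ is nonempty, every group has a leader.

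Conversely, one leader from each group can make $\Phi$ produce any prescribed input of $V$. Composing with a self-emulation of $V$ gives each of the stated assignments, with a deterministic emulation.

For $l$ in group $j$, data processing and convexity give $C_l(W)\le C_j(V)$. For a leader, the deterministic emulation gives the reverse inequality. ∎

Composing $\Phi$ with a deterministic emulation shows that the image of each $\sigma\in\Sigma$ is sufficient. Conversely, every sufficient set contains such an image, again by composition. With $\rho_j:=\max_{l\in\Lambda_j}R_l$, we therefore have

$$R\in\mathcal S'\iff\rho_j\ge C_j(V)\text{ for all }j,\tag{4}$$

$$R\in\mathcal S''\iff\forall r\in\mathrm{Cap}(V)\ \exists\pi\in\Pi\ \forall k:\ r_k\le\rho_{\pi(k)}.\tag{5}$$

Both regions are closed.

## IV. Proof of the Direct Theorems

Independent inputs to $W^n$, passed through $\Phi^n$, become independent input words $A_1,\dots,A_d$ of $V^n$ with the same output word $Z$. Let $q$ be their joint law, and define

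$$\iota_k:=\log\frac{q(Z|A_{\le k})}{q(Z|A_{<k})}.$$

**Lemma 4.** *For positive integers $N_k$ and $\gamma>0$, there are codebooks for $V^n$ of sizes $N_k$ whose output is within variational distance*

$$q(\exists k:\iota_k>\log N_k-\gamma)+de^{-\gamma/2}$$

*of the target.*

*Proof.* Draw all codewords independently from the input distributions. Let $\mathcal T$ be the set of $(a,z)$ such that $q(z|a_{\le k})\le N_ke^{-\gamma}q(z|a_{<k})$ for all $k$. Put

$$g_k(a_{\le k},z):=\mathbb E\big[V^n(z|A)1_{\mathcal T}(A,z)\,\big|\,A_{\le k}=a_{\le k}\big],$$

and let $f_k(z)$ be the average of $g_k$ over the first $k$ codebooks. Then $f_0$ lies below the target and has mass $q(\mathcal T)$, while $f_d$ lies below the output distribution of the codebooks. The distance is therefore at most $q(\mathcal T^c)+\sum_k\|f_k-f_{k-1}\|_1$.

For fixed $a_{<k}$ and $z$, the variable $g_k(a_{<k},A_k,z)$ has mean $g_{k-1}(a_{<k},z)\le q(z|a_{<k})$. It is bounded by $N_ke^{-\gamma}q(z|a_{<k})$. The average of $N_k$ independent copies thus has standard deviation at most $e^{-\gamma/2}q(z|a_{<k})$. Summing over $z$ gives $\mathbb E\|f_k-f_{k-1}\|_1\le e^{-\gamma/2}$. ∎

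**Lemma 5.** *For every $\delta>0$, uniformly over independent inputs,*

$$q\big(\exists r\in\mathrm{Cap}(V)\ \forall k:\ \iota_k\le n(r_k+\delta)\big)\to1.$$

*Proof.* Suppose that the claim fails for some sequence of inputs. Markov's inequality and the bound $\iota_k\le-\log q(A_k)$ show that $-1\le\iota_k/n\le1+\log|\mathcal A_k|$ with probability tending to one. Cover this box by finitely many cubes of side $\delta$. The lower corner $v$ of one of these cubes has two properties: no $r\in\mathrm{Cap}(V)$ satisfies $r\ge v$, and $q(\iota\ge nv)$ is bounded away from zero along a subsequence.

Let $\nu$ be $q$ conditioned on $\{\iota\ge nv\}$, and compute all information quantities under $\nu$. By (F1), $I(A_k;A_{-k})=O(1)$ and

$$I(A_k;Z|A_{<k})\ge\mathbb E_\nu\iota_k-O(1)\ge nv_k-O(1).$$

Along a further subsequence, $I(A_k;Z|A_{<k})/n$ converges to some $r_k\ge v_k$. Apply Lemma 1 to the words $A_k$ to obtain $G$. For $B\subseteq[d]$,

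$$\begin{aligned}\sum_{k\in B}I(A_k;Z|A_{<k})&\le I(A_B;Z|A_{B^c})+O(1)\\&\le I(A_B;Z|A_{B^c},G)+o(n)\\&\le\sum_tI(A_{B,t};Z_t|A_{B^c,t},G)+o(n).\end{aligned}$$

The first step uses the chain rule and $I(A_k;A_{-k})=O(1)$. The second uses $H(G)=o(n)$. The third uses subadditivity of entropy and the bound $H(Z|A,G)\ge\sum_tH(Z_t|A_t,G)-O(1)$, which follows from (F1) and (F2).

Let $\omega_n$ be the conditional law of $(A_t,Z_t)$ given $G$, at a uniformly random time $t$. By Lemma 1 and (F2), fact (F3) applies to

$$\Psi(\omega)=\sum_kI_\omega(A_k;A_{-k})+D_\omega(Z\|V|A).$$

The limit $\omega$ has independent inputs and channel $V$. By continuity of mutual information, $r$ satisfies (3). This contradicts the choice of $v$. ∎

*Proof of the direct parts of Theorems 1 and 2.* Fix $\delta>0$ and $\pi\in\Pi$. Apply Lemma 4 with $N_k=\lfloor e^{n(\rho_{\pi(k)}+2\delta)}\rfloor$ and $\gamma=n\delta/2$. By Lemma 3, codebook $k$ can be sent over $W$ by a leader of group $\pi(k)$ of largest rate, while all remaining transmitters send fixed letters. At rates $R_l+2\delta$, the error is at most

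$$q\big(\exists k:\iota_k>n(\rho_{\pi(k)}+\delta)\big)+o(1).\tag{6}$$

If $R\in\mathcal S'$, then (6) tends to zero for $\pi=\mathrm{id}$, by (4) and Lemma 5.

If $R\in\mathcal S''$, then by (5) and Lemma 5 the complements of the $|\Pi|$ events in (6) together have probability $1-o(1)$. For each target, some $\pi$ therefore gives error at most $1-1/|\Pi|+o(1)$. In both cases, we finish by letting $\delta\to0$. ∎

## V. Converse Theorems

### A. A Checked Message Is Known to One Transmitter

**Lemma 6.** *Consider any channel with $K$ finite input sets whose product has cardinality at most $e^\lambda$. Let its output be $(\hat M,\hat h)\in\mathcal M\times[n]$, with $\mathcal M$ finite. There is a function $h:\mathcal M\to[n]$ with the following property. For all independent inputs $X_1,\dots,X_K$, there are lists $\mathcal L_l(x_l)\subseteq\mathcal M$ of size at most $n^5$ such that*

$$\Pr\Big(\hat h=h(\hat M),\ \hat M\notin\bigcup_l\mathcal L_l(X_l)\Big)\le\frac4n+\frac{(K+1)\lambda}{n^2}.\tag{7}$$

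*Proof.* An *array* consists of $(K+1)n^2$ indexed inputs for each transmitter. It defines $n^4$ independent uses of the channel, called *cells*: in cell $(u,v)\in[n^2]^2$, transmitter $l$ sends its input with index $u+lv$. Two distinct cells use the same index for at most one transmitter.

For an array $g$, let $f_g(m,i)$ be the probability that some cell has output $(m,i)$. These numbers lie in $[0,1]$ and sum to at most $n^4$. Choose $h$ uniformly at random. Then

$$S_g:=\sum_mf_g(m,h(m))$$

is a sum of independent $[0,1]$-valued variables, and $\mathbb ES_g\le n^3$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{S_g}\le e^{2n^3}$. There are at most $e^{(K+1)n^2\lambda}$ arrays. By Markov's inequality and the union bound, some $h$ satisfies

$$S_g\le3n^3+(K+1)n^2\lambda\qquad\text{for every }g.\tag{8}$$

Fix this $h$. Given independent inputs, define

$$\mathcal L_l(x_l):=\{m:\Pr(\hat M=m|X_l=x_l)\ge n^{-5}\},$$

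and let $\beta$ be the left side of (7). Fill an array with independent samples of the inputs. Call a cell *unlisted* if the event in (7) occurs in it. The expected number of unlisted cells is $\beta n^4$.

Consider two distinct cells, and choose $l$ such that they share no index except possibly that of transmitter $l$. Condition on the inputs and output of the first cell, with $\hat M=m$ there, and on the input $x_l$ of the second. The second cell can be unlisted with the same value only if $m\notin\mathcal L_l(x_l)$. In that case it produces $m$ with probability less than $n^{-5}$.

The expected number of pairs of unlisted cells with equal $\hat M$ is thus at most $n^8\cdot n^{-5}=n^3$. Consequently, the expected number of distinct outputs of the form $(m,h(m))$ is at least $\beta n^4-n^3$. This expectation equals the average of $S_g$ over the random array. Comparison with (8) gives (7). ∎

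### B. The Target Distribution

We describe the target by inputs to $V^n$. By Lemma 3, it is also a target for $W^n$.

Let $s:=\lceil\sqrt n\rceil$ and $b:=ds$. Transmitter $k$ of $V$ draws a uniform *label* $L_k\in\mathcal A_k^{ks}$ and, independently, a message $M_k$. The labels have different lengths so that we can later tell the transmitters apart. Each input word has three parts.

1. The *probe* $A_k\in\mathcal A_k^b$ consists of the $k$ segments of length $s$ of $L_k$, followed by $d-k$ copies of the first segment.
2. The *header* carries $L_k$ and two check values $h_k(L_k),\,h_k'(L_k,M_k)\in[n]$. The transmitters take turns and use single-user codes with vanishing maximal error. Since $C_k(V)>0$, length $O(s)$ suffices.
3. The *payload* fills the remaining $n-o(n)$ positions and is a function of $M_k$. The payload codes, the message distributions and the estimators $\hat M_k$ will be specified in the two proofs below.

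None of the decoders depends on the check functions. We choose $h_k$ by applying Lemma 6 to $W^n$ followed by the decoders for $L_k$ and its check value. We choose $h_k'$ in the same way for the pair $(L_k,M_k)$. Here $\lambda=O(n)$, so the right side of (7) tends to zero. Let $\mathbb Q$ be the law of $(L,M,Z)$.

Now take any codebooks for $W^n$ of rates $R$, and let $\Delta$ be their error for this target. Let $\mathbb P$ be the law of $(X,Y,Z)$, where $X$ is the tuple of codewords, $Y$ is drawn from $\Phi^n(\cdot|X)$, and $Z$ is drawn from $V^n(\cdot|Y)$. We join the two experiments by the measure

$$\mu(\ell,m,x,y,z):=\min\{\mathbb P(z),\mathbb Q(z)\}\ \mathbb Q(\ell,m|z)\ \mathbb P(x,y|z).\tag{9}$$

It has mass $1-\Delta$, and its respective marginals are bounded above by $\mathbb Q$ and $\mathbb P$.

Remove from $\mu$ the events that the header is decoded wrongly or that one of the events in (7) occurs. This removes mass $o(1)$. On the remainder, each $L_k$ is in the list of some transmitter of $W$. If $\hat M_k=M_k$, the same holds for the pair $(L_k,M_k)$.

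Define $\hat\sigma(k)$ as the first transmitter that lists the pair if $\hat M_k=M_k$, and as the first that lists the label otherwise. In both cases,

$$L_k\text{ is one of at most }2n^5\text{ values determined by }\hat\sigma(k)\text{ and }X_{\hat\sigma(k)}.\tag{10}$$

Over its whole codebook, transmitter $l$ lists at most $n^5e^{nR_l}$ pairs $(L_k,M_k)$. Hence, if an event $F$ satisfies $\mathbb Q(F,M_k=m)\le e^{-nr_k+o(n)}$ uniformly in $m$, then

$$\mu\big(F,\ \hat M_k=M_k,\ R_{\hat\sigma(k)}<r_k\big)\to0.\tag{11}$$

### C. From Lists to an Exact Emulation

A superscript $b$ denotes the restriction of a word to the probe positions.

**Lemma 7.** *Fix $\sigma:[d]\to[K]$ and $c>0$. Suppose that, for infinitely many $n$, there is a probability measure $\nu\le c\mu$ concentrated on $\{\hat\sigma=\sigma\}$. Then $\sigma\in\Sigma$, and along these $n$,*

$$\frac1sH_\nu\big(Y^b_{\tau\sigma(k)}\big)\to k\log|\mathcal A_k|\qquad\text{for all }k.\tag{12}$$

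*Proof.* All information quantities are computed under $\nu$. Let $U_l$ consist of $X_l^b$ and the probes $A_k$ with $\sigma(k)=l$. By (10) and (F1),

$$I(U_l;U_{-l})\le I(X_l;X_{-l})+d\log(2n^5)=O(\log n)=o(b).$$

Take $G$ from Lemma 1. Let $\omega_n$ be the conditional law of $(A_t,X_t,Y_t,Z_t)$ given $G$, at a uniformly random $t\in[b]$. Let $Q(y,z|x):=\Phi(y|x)V(z|y)$, and let $u$ be the joint law of a uniform input to $V$ and its output. For single-letter laws, define

$$\Psi(\omega):=\sum_lI_\omega(U_l;U_{-l})+D_\omega(Y,Z\|Q|A,X)+D(\omega_{A,Z}\|u).$$

Each of the three terms has vanishing expectation at $\omega_n$.

- For the first term, this is Lemma 1.
- For the second, (F1) gives $D(Y^b,Z^b\|Q^b|X)\le\log c$. By (10), conditioning also on the probes adds $O(\log n)$. Since $G$ is a function of $X$ and the probes, (F2) applies with $S_t=(A_t,X_t,G)$.
- For the third, the pairs $(A_t,Z_t)$ within each segment are i.i.d. with law $u$ under $\mathbb Q$. By (F1) and (F2), each of the $d$ segments contributes at most $\log c+H(G)=o(b)$ to the sum over $t$.

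By (F3), $\Psi$ has a zero. Consider any $\omega$ with $\Psi(\omega)=0$. The letter $A$ is uniform and the $U_l$ are independent. Hence the conditional law $T$ of $X$ given $A$ has the product form in (1), with assignment $\sigma$. The vanishing of the two divergences gives $V=T\Phi V=TW$. Thus $\sigma\in\Sigma$.

Let $j=\tau\sigma(k)$. Lemma 2, applied to $T\Phi$, shows that $A_k$ and $Y_j$ determine each other under every zero of $\Psi$. By (F3) and continuity of conditional entropy,

$$\sum_{t\le b}\big(H(Y_{j,t}|A_{k,t},G)+H(A_{k,t}|Y_{j,t},G)\big)=o(b).$$

As $H(G)=o(b)$, it follows that $|H(Y_j^b)-H(A_k)|=o(b)$. Finally, (F1) gives $H(A_k)=H(L_k)=ks\log|\mathcal A_k|-O(1)$. ∎

Applying the lemma to normalized restrictions of $\mu$ shows that

$$\mu(\hat\sigma\notin\Sigma)\to0.\tag{13}$$

*Proof of the converse part of Theorem 2.* Let $R\notin\mathcal S''$. There is $r\in\mathrm{Cap}(V)$ such that every $\sigma\in\Sigma$ has an index $k$ with $R_{\sigma(k)}<r_k$. This remains true if $r$ is scaled down slightly.

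Use uniform messages and a payload code of these rates with vanishing average error. Outside a set of $\mu$-measure $o(1)$, all messages are decoded correctly. By (11) and (13), we also have $\hat\sigma\in\Sigma$ and $R_{\hat\sigma(k)}\ge r_k$ for all $k$ outside such a set. These conditions are incompatible. Hence $1-\Delta\to0$ for every sequence of codebooks. ∎

### D. Roles Cannot Be Exchanged at Random

When $\hat\sigma\in\Sigma$, we call $(\tau\hat\sigma)^{-1}(j)$ the *role* of group $j$. As defined, it may depend on all inputs and on the output. We now show that it is essentially determined within the group.

**Lemma 8.** *There are functions $\kappa_j:\mathcal A_j^b\to[d]$ such that, outside a set of $\mu$-measure $o(1)$, the role of each group $j$ equals $\kappa_j(Y_j^b)$.*

*Proof.* Fix $j$. For $\sigma\in\Sigma$, put $w_\sigma(y):=\mu(\hat\sigma=\sigma,\ Y_j^b=y)$. Suppose that $\sigma$ and $\sigma'$ give group $j$ different roles $k$ and $k'$. We claim that

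$$\eta:=\sum_y\min\{w_\sigma(y),w_{\sigma'}(y)\}\to0.\tag{14}$$

Otherwise, $\eta$ is bounded away from zero along a subsequence. Restrict $\mu$ to $\{\hat\sigma=\sigma\}$ and multiply it by the function $\min\{w_\sigma,w_{\sigma'}\}/(\eta w_\sigma)$ of $Y_j^b$. This gives a probability measure $\nu\le\mu/\eta$. Define $\nu'$ from $\sigma'$ in the same way.

The word $Y_j^b$ has the same law under $\nu$ and $\nu'$. By (12), $k\log|\mathcal A_k|=k'\log|\mathcal A_{k'}|$. Both alphabets have size $|\mathcal A_j|\ge2$, so $k=k'$. This contradiction proves (14).

Let $\kappa_j(y)$ be the role of group $j$ under a $\sigma$ that maximizes $w_\sigma(y)$. The measure of the set where the actual role is different is bounded by a finite sum of expressions of the form (14). Together with (13), this proves the lemma. ∎

*Proof of the converse part of Theorem 1.* Suppose that $\limsup_n\Delta_n(R)\le\varepsilon<1/(2K^K)$. Fix a small $\delta>0$ and put $r_k:=C_k(V)-\delta$. For each $k$, choose letters $a_i^{(k)}$, $i\ne k$, that attain $C_k(V)$. Choose a code of rate $r_k$ with vanishing error for the resulting single-user channel.

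Transmitter $k$ draws $J_k$ uniformly from $[d]$. If $J_k=k$, its payload is a uniformly chosen word of its code. Otherwise, it repeats the letter $a_k^{(J_k)}$. The message $M_k$ records these choices.

The event $F_k:=\{J_1=\dots=J_d=k\}$ has probability $d^{-d}$. Let $\hat M_k$ be the estimate that assumes $F_k$. For the best codebooks, $\mu$ has mass at least $1-\varepsilon-o(1)$, and therefore

$$\mu(F_k,\ \hat M_k=M_k)\ge d^{-d}-\varepsilon-o(1).\tag{15}$$

Under $\mathbb P$, the variables $\kappa_j(Y_j^b)$ are independent, because they come from disjoint groups. By Lemma 8, they form a permutation of $[d]$ with probability at least $1-\varepsilon-o(1)$.

Fix $j$. Whenever the variables form a permutation, $\kappa_j(Y_j^b)$ is the value missed by the others. Conditioning on the others shows that there is a value $k$ with

$$\mathbb P\big(\kappa_j(Y_j^b)\ne k\big)\le\varepsilon+o(1).\tag{16}$$

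Combine (15) for this $k$ with (16), (11), (13) and Lemma 8. On a set of $\mu$-measure at least $d^{-d}-2\varepsilon-o(1)$, we have

$$\hat\sigma\in\Sigma,\qquad\tau\hat\sigma(k)=j,\qquad R_{\hat\sigma(k)}\ge C_k(V)-\delta.$$

Since $d\le K$, this set is nonempty for large $n$. Lemmas 2 and 3 give $\hat\sigma(k)\in\Lambda_j$ and $C_k(V)=C_j(V)$. Hence $\rho_j\ge C_j(V)-\delta$. As $j$ and $\delta$ were arbitrary, (4) shows that $R\in\mathcal S'$. ∎

## VI. The Gaussian Channel

We now prove Theorem 3. In the converse, conservation of power takes the place of Lemma 7.

### A. Direct Part

Lemma 4 holds with densities in place of mass functions, and transmitters of equal power can exchange codebooks. The argument of Section IV therefore applies once Lemma 5 is established. For this, it suffices to show that for each $B$ and every sequence of inputs, with probability tending to one,

$$\sum_{k\in B}\iota_k\le n\mathsf C(P(B))+o(n).\tag{17}$$

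Indeed, the vector with entries $[\iota_k/n-\delta]^+$ then lies in the capacity region.

The matrix $\sum_l\mathbb E[X_lX_l^{\mathsf T}]$ has trace $O(n)$. Its eigenvectors with eigenvalue above $\sqrt n$ thus span a space $\mathcal H$ of dimension $O(\sqrt n)$. Let $\perp$ denote projection onto the orthogonal complement. By independence, $\mathbb E\langle X_l^\perp,X_{l'}^\perp\rangle^2=O(n^{3/2})$ for $l\ne l'$. So $S:=N+\sum_{l\in B}X_l$ satisfies

$$\|S^\perp\|^2\le n(1+P(B))+o(n)\qquad\text{and}\qquad\|S\|^2=O(n)$$

with probability tending to one.

Let $\varphi$ be the noise density. Let $g$ be the centered Gaussian density with variance $n$ on $\mathcal H$ and variance $1+P(B)$ on its complement. The last display and $\|N\|^2=n+o(n)$ give

$$\log\frac{\varphi(N)}{g(S)}\le n\mathsf C(P(B))+o(n).$$

By Markov's inequality, the information density $i(X_B;Z|X_{B^c})$ exceeds the left side by more than $\sqrt n$ with probability at most $e^{-\sqrt n}$. The chain rule and independence give

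$$i(X_B;Z|X_{B^c})=\sum_{k\in B}\big(\iota_k+i(X_k;X_{B^c}|Z,X_{<k})\big).$$

An information density is below $-\sqrt n$ with probability at most $e^{-\sqrt n}$. This proves (17). ∎

### B. Converse Part

Round each coordinate of the approximating codewords towards zero to a multiple of $1/n$. This preserves the power constraints and changes the output by $o(1)$ in variational distance. Lemma 6 then applies with $\lambda=O(n\log n)$.

*The target.* Fix a small $\alpha>0$. The payload codes have positive rates and are drawn i.i.d. with variances $(1-2\alpha)P_k$. Words of energy above $(1-\alpha)nP_k$ are replaced by zero. For independent uniform entries $c,c'$ of such a codebook, the ensemble average of $\langle c,c'\rangle^{24}$ is $O(n^{12})$. At rates in the interior of the capacity region for these variances, Markov's inequality lets us fix codes that satisfy this moment bound and have vanishing error. The Cauchy–Schwarz inequality for tensor powers gives, for $\|x\|^2\le n$,

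$$\mathbb E\langle x,c\rangle^{24}\le\|x\|^{24}\big(\mathbb E\langle c,c'\rangle^{24}\big)^{1/2}=O(n^{18}).\tag{18}$$

Each transmitter $k$ also has a *slot* of $s+O(\log n)$ positions in which the others are silent. There it sends, by antipodal signaling, a uniform $s$-bit label $L_k$, a bit indicating whether it uses its payload code, and a check value of $(L_k,M_k)$ chosen by Lemma 6. The amplitude is set so that its entire word, now denoted by $A_k$, has energy exactly $nP_k$. The squared amplitude is of order $\sqrt n$, so the slot is decoded with vanishing error.

Apply Hoeffding's inequality to the label and (18) to the payload. The other $O(\log n)$ positions carry energy $o(n)$. For each $\delta>0$, we obtain

$$\sup_{\|x\|^2\le n}\mathbb Q\big(|\langle x,A_k\rangle|>\delta n\big)=O(n^{-6}).\tag{19}$$

*The assignment.* Define $\mu$ as in (9), with densities and without $Y$. Restrict it to the event that all slots and messages are decoded correctly. Up to measure $o(1)$, each word $A_k$ lies in a list of at most $n^5$ words determined by the codeword of some transmitter $\hat\sigma(k)$. The counting bound (11) holds as before.

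Fix $k$, $l$ and $\delta$, and let $\beta(a):=\mathbb P(|\langle Z-X_l,a\rangle|>\delta n)$. We have $\|Z-X_l\|^2=O(n)$ except with exponentially small probability. So (19) gives $\mathbb E_{\mathbb Q}\beta(A_k)=O(n^{-6})$, and $\beta(A_k)\le n^{-11/2}$ outside a set of measure $o(1)$.

Under $\mathbb P$, the vector $Z-X_l$ is independent of the list of transmitter $l$. A union bound over the listed words $a$ with $\beta(a)\le n^{-11/2}$ shows that

$$\mu\big(\hat\sigma(k)=l,\ |\langle Z-X_l,A_k\rangle|>\delta n\big)\le n^{-1/2}+o(1).$$

Under $\mathbb Q$, (19) gives $\langle A_k,A_j\rangle=o(n)$ for $j\ne k$ and $\langle Z,A_k\rangle=nP_k+o(n)$, in probability. Outside a set of $\mu$-measure $o(1)$, we therefore have $\langle X_{\hat\sigma(k)},A_k\rangle=nP_k+o(n)$, and hence

$$0\le\Big\|X_l-\sum_{k:\hat\sigma(k)=l}A_k\Big\|^2\le n\Big(P_l-\sum_{k:\hat\sigma(k)=l}P_k\Big)+o(n).$$

The differences of powers on the right take finitely many values and sum to zero over $l$. For large $n$, all of them must vanish. Since the powers are positive, $\hat\sigma$ is onto, and so

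$$\hat\sigma\in\Pi,\qquad\|X_{\hat\sigma(k)}-A_k\|^2=o(n)\quad\text{for all }k.\tag{20}$$

*Error close to one.* If $R$ is outside (2), choose $r$ in the interior of the capacity region such that every $\sigma\in\Pi$ has $R_{\sigma(k)}<r_k$ for some $k$. For small $\alpha$, we can use payload codes of rates $r$. Then (11) and (20) imply that the error tends to one.

*Small error.* Suppose that $\limsup_n\Delta_n(R)\le\varepsilon<\theta^K$. With probability $1/2$, transmitter $k$ is active and uses a single-user code of rate $r_k<\mathsf C((1-2\alpha)P_k)$. Otherwise, its payload is zero and $M_k$ is a fixed idle symbol.

The event $F_k$ that only transmitter $k$ is active has probability $2^{-K}$. On it, all slots and messages are decoded with vanishing error. By (11) and (20), for large $n$ there is $\sigma_k\in\Pi$ with $R_{\sigma_k(k)}\ge r_k$ such that (20) holds with $\hat\sigma=\sigma_k$ on a set of measure at least $\theta$.

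Suppose that $\sigma_k(j)\ne\sigma_{k'}(j)$ for some $j,k,k'$. Every transmitter $l$ differs from at least one of these two. By (20), its codeword has energy $o(n)$ in slot $j$ with $\mathbb P$-probability at least $\theta$. By independence, the output has energy $o(n)$ in this slot with probability at least $\theta^K-o(1)$. Under the target, that energy is at least $\alpha nP_j/2$ with probability tending to one. For large $n$, this contradicts $\varepsilon<\theta^K$.

Thus all $\sigma_k$ equal one permutation $\sigma$, and $R_{\sigma(k)}\ge r_k$ for all $k$. Since $P_{\sigma(k)}=P_k$, letting $\alpha\to0$ and $r_k\to\mathsf C(P_k)$ completes the proof. ∎

## References

[1] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[2] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

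[3] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 44, no. 2, 1998.

[4] M. Frey, I. Bjelaković and S. Stańczak, "The MAC resolvability region, semantic security and its operational implications," arXiv:1710.02342, 2017.

[5] M. H. Yassaee and M. R. Aref, "Multiple access wiretap channels with strong secrecy," *Proc. IEEE Inf. Theory Workshop*, 2010.

[6] Y. Oohama, "Outer bound of the capacity region for identification via multiple access channels," arXiv:1301.7046, 2013.

[7] R. Sultana and R. A. Chou, "Multiple access channel resolvability codes from source resolvability codes," arXiv:2103.10430, 2021.

[8] N. Helal, M. Bloch and A. Nosratinia, "Cooperative resolvability and secrecy in the cribbing multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 66, no. 9, 2020.

[9] S. Watanabe and M. Hayashi, "Strong converse and second-order asymptotics of channel resolvability," arXiv:1404.5507, 2014.

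[10] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[11] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[12] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[13] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[14] S. L. Fong and V. Y. F. Tan, "A proof of the strong converse theorem for Gaussian multiple access channels," arXiv:1502.03204, 2015.

[15] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: A discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

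[16] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, 1988.

[17] P. Hell and J. Nešetřil, "The core of a graph," *Discrete Math.*, vol. 109, 1992.

[18] R. Nasser, "On the input-degradedness and input-equivalence between channels," *Proc. IEEE Int. Symp. Inf. Theory*, 2017.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
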